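# On the Self-Confidence Needed for Non-Bayesian Social Learning over Adversarial Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study log-linear social learning when the communication graphs are chosen by an adversary who sees the signals, and we determine how much self-confidence honest agents need in order to be safe. Suppose each agent gives total weight at most $\lambda$ to the others, and links of weight at least $\eta\lambda$, with $\eta\le1/3$, connect the network every $B$ steps. As $\lambda\to0$, the largest population in which a fixed informed group guarantees learning is
$$\frac{J/\lambda+\frac32\log(1/\lambda)}{\log(B/\eta)}+O(1),$$
where $J$ is a Rényi divergence averaged over its order. Larger populations can be led to reject the truth almost surely. Increasing self-confidence removes this limit. We give necessary and sufficient conditions on its rate, with and without a connectivity constraint.

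## I. INTRODUCTION

Non-Bayesian social learning describes agents who identify an unknown state by combining private signals with the beliefs of their neighbors [1], [2]. Its guarantees extend to time-varying [3] and random [4] networks. In these results the network is fixed in advance or is independent of the signals. On a platform that decides who hears whom, however, the graph depends on what the agents believe.

Another line of work lets the weight $\lambda_k$ that an agent gives to its neighbors decay with time [5], [6]. In [1], learning is proved when $k\lambda_k\to\infty$. In [7], Uribe and Jadbabaie consider graphs that are connected only over blocks of $B$ steps, under the condition $k\prod_{t=kB}^{(k+1)B-1}\lambda_t\to\infty$. Series criteria for related updates on a fixed graph appear in [8]. In this literature self-confidence is an obstacle, and the question is how much of it learning can tolerate.

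Some results allow influence to depend on the data. In [1], nonlinear aggregation is shown to succeed under a curvature bound, and to be capable of mislearning without one. In [9], this is extended to heterogeneous time-varying rules, which are rewritten as log-linear rules with belief-dependent weights. That work assumes a fixed graph, a curvature bound, and $k\lambda_k\to\infty$. In [10], Byzantine agents make the effective graph depend on the signals, and the authors respond by changing the update rule. In [11], malicious agents mislead a fixed network by using false likelihoods.

In this paper, we ask the reverse of the question in [7]: *how much self-confidence is needed so that no admissible sequence of graphs can mislead the agents?* All agents are honest and the update rule is unchanged. We are not aware of earlier work on this question. For constant weights, we find the critical population size up to an additive constant. For decaying weights, we find exactly which rates give learning on all graph sequences at once. These rates go beyond those of [1], [7] even for graphs fixed in advance. Without a connectivity constraint, we obtain an exact series test, whose boundary lies at $\lambda_k\sim J/\log k$.

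Section II gives the model and the results. Section III proves learning below the critical size, and Section IV proves the converse. Section V treats increasing self-confidence, and Section VI removes the connectivity constraint. Section VII evaluates an example, and Section VIII concludes.

***Notation:*** Subscripts denote time and superscripts denote agents. We write $T_{k:t}=T_k\cdots T_t$, which is the identity $I$ if $k<t$. The indicator vector of a set $U$ is $\mathbf 1_U$, the all-ones vector is $\mathbf 1$, and $y^{\pm}=\max\{\pm y,0\}$. Inequalities between vectors or matrices are entrywise. Logarithms are natural.

## II. PROBLEM FORMULATION AND RESULTS

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of agents, and let $\Theta$ be a finite set of hypotheses containing the true state $\theta^*$. Agent $i$ has a distribution $P^i_\theta$ for each $\theta\in\Theta$ and observes a signal $X^i_k$ at each time $k\ge1$. Beliefs start uniform and follow the log-linear rule
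$$\mu^i_{k+1}(\theta)\ \propto\ P^i_\theta(X^i_{k+1})\prod_{j=1}^n\mu^j_k(\theta)^{[T_k]_{ij}}.\tag{1}$$

**Assumption 1.** The signals are independent over time and across agents, with $X^i_k\sim P^i_{\theta^*}$. Each $P^i_\theta$ has full support on the finite alphabet of agent $i$. For every $\theta\ne\theta^*$, the set of informed agents $S_\theta=\{j:P^j_\theta\ne P^j_{\theta^*}\}$ is nonempty.

Fix an integer $B\ge1$, a constant $\eta\in(0,1/3]$, and a deterministic nonincreasing sequence $\lambda_k\in(0,1/2]$. The intervals $[bB,(b+1)B)$, $b\ge0$, are called *blocks*.

**Assumption 2.**

(a) $T_k=(1-\lambda_k)I+\lambda_kA_k$, where $A_k$ is row-stochastic.

(b) Say that $i$ *listens to* $j\ne i$ at time $k$ if $[A_k]_{ij}\ge\eta$. The union of the listening graphs over each block is strongly connected.

Apart from monotonicity and the ranges of $\eta$ and $\lambda_k$, this is Assumption 1 of [7] with $\lambda_k$ rescaled. A sequence $\{T_k\}$ that satisfies it is *admissible*.

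**Definition 1.** The agents *learn robustly* if, on a single event of probability one, $\mu^i_k(\theta^*)\to1$ for every $i$ and every admissible sequence. They *can be misled* if some feedback rule, which selects $A_k$ from $k$ and the current beliefs and always produces an admissible sequence, gives $\mu^i_k(\theta^*)\to0$ a.s. for every $i$.

Robust learning thus covers adversaries who know all future signals, while misleading must be done using current beliefs only.

Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$ be the Rényi divergence, and define
$$J^j_\theta=\int_0^1D_\alpha(P^j_{\theta^*}\|P^j_\theta)\,d\alpha,\qquad J_\theta=\min_{j\in S_\theta}J^j_\theta,\qquad J=\min_{\theta\ne\theta^*}J_\theta .$$

Our main result is the following.

**Theorem 1.** *Fix $B$, $\eta$, and a group of $m$ agents satisfying Assumption 1. Add $n-m\ge1$ agents whose signal distributions do not depend on $\theta$. Let $\lambda_k\equiv\lambda$, and put*
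$$n^*(\lambda)=\frac{J/\lambda+\frac32\log(1/\lambda)}{\log(B/\eta)}.$$
*There are constants $\bar\lambda,C_0>0$, independent of $n$ and $\lambda$, such that for $\lambda\le\bar\lambda$:*

*(a) if $n\le n^*(\lambda)-C_0$, the agents learn robustly;*

*(b) if $n\ge n^*(\lambda)+C_0$, the agents can be misled.*

*In both cases the convergence is exponentially fast.*

For large $n$, the transition therefore occurs at $\lambda\sim J/(n\log(B/\eta))$. It balances two rates. Connectivity forces evidence to reach everyone at a rate of order $(\eta/B)^n$. The adversary collects the rare runs of misleading signals at a rate of order $\lambda^{3/2}e^{-J/\lambda}$.

Increasing self-confidence protects populations of every size.

**Theorem 2.** *Let Assumption 1 hold, and let $d=\max_{\theta\ne\theta^*}(n-|S_\theta|)$.*

*(a) If $\lambda_k\to0$, the agents learn robustly if and only if $\sum_{k\ge1}(k\lambda_k)^d=\infty$.*

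*(b) If $\lambda_k\not\to0$, there is a model with two hypotheses and $n$ agents, each able to learn alone, in which the agents can be misled.*

*Hence learning is robust in every model with $n$ agents if and only if*
$$\lambda_k\to0\qquad\text{and}\qquad\sum_{k\ge1}(k\lambda_k)^{n-1}=\infty .$$

Without Assumption 2(b), the adversary can prevent an uninformed agent from learning by isolating it. It remains to decide whether the adversary can also persuade it of a falsehood.

**Theorem 3.** *Let Assumption 1 hold, and allow all sequences that satisfy Assumption 2(a). Fix $\theta\ne\theta^*$ and $i\notin S_\theta$. If*
$$\sum_k\lambda_k^{3/2}e^{-J_\theta/\lambda_k}<\infty,\tag{2}$$
*then a.s. the ratio $\mu^i_k(\theta)/\mu^i_k(\theta^*)$ is bounded uniformly over all times and all sequences. If the series diverges, some feedback rule makes this ratio tend to infinity a.s.*

## III. CONSISTENCY OF SOCIAL LEARNING OVER ADVERSARIAL GRAPHS

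We prove Theorem 1(a) after four lemmas. Fix $\theta\ne\theta^*$, write $S=S_\theta$, and define
$$\varphi^i_k=\log\frac{\mu^i_k(\theta^*)}{\mu^i_k(\theta)},\qquad \ell^i_k=\log\frac{P^i_{\theta^*}(X^i_k)}{P^i_\theta(X^i_k)} .$$
Then (1) becomes $\varphi_{k+1}=T_k\varphi_k+\ell_{k+1}$, with $\varphi_0=0$. Learning means that $\varphi^i_k\to\infty$ for all $i$ and $\theta$. When convenient, we extend the signals to an i.i.d. sequence indexed by $\mathbb Z$.

Note that $\ell^j\equiv0$ for $j\notin S$. Let $L$ bound all $|\ell^j_k|$, and let $h=\min_{j\in S}\mathbb E\ell^j_1>0$. For $j\in S$ and deterministic weights $w_r\in[0,1]$ with finite sum $N$, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_rw_r\ell^j_r\le hN/2\Big)\le e^{-h^2N/(8L^2)}.\tag{3}$$

The first lemma separates the signals from the graphs, using the discounted sums
$$Y_{k+1}=(1-\lambda_k)Y_k+\ell_{k+1},\qquad Y_0=0 .$$
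The adversary has no influence on these sums.

**Lemma 4.** *Let Assumption 2(a) hold. Fix $i$ and $k$, let $p_t$ be row $i$ of $T_{k-1:t}$, and let $a_t=p_{t+1}A_t$. Then $a_t$ is a probability vector and, for arbitrary inputs $\ell_t$,*
$$\varphi^i_k=Y^i_k+\sum_{t<k}\lambda_t\,a_tY_t.\tag{4}$$

*Proof.* We have $\varphi_{k+1}-Y_{k+1}=T_k(\varphi_k-Y_k)+\lambda_kA_kY_k$. Iterate this identity. ∎

The next lemma is the standard set-growth argument from distributed averaging.

**Lemma 5.** *Let $\{T_k\}$ be admissible, and let $[s_0,s_1),\dots,[s_{r-1},s_r)$ be unions of blocks. Suppose that in each interval the $\lambda_t$ sum to at most $\Lambda$, and their blockwise minima sum to at least $a$. Put $\gamma=4^{-\Lambda}\min\{1,\eta a/n^2\}$. Then $T_{s_r-1:s_0}\mathbf 1_U\ge\gamma^r\mathbf 1$ for every nonempty $U$ with $|U|\ge n-r$.*

*Proof.* Since $1-\lambda_t\ge4^{-\lambda_t}$, the product $P$ over one interval satisfies $P\ge4^{-\Lambda}(I+\sum_t\lambda_tA_t)$. Suppose $U\neq V$. In each block, some agent outside $U$ listens to an agent in $U$. So some pair $i\notin U$, $j\in U$ has $\sum_t\lambda_t[A_t]_{ij}\ge\eta a/n^2$. Thus $P\mathbf 1_U\ge\gamma\mathbf 1_{U\cup\{i\}}$. Repeat this $r$ times, using $P\mathbf 1=\mathbf 1$ once $U=V$. ∎

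Lemma 5 is too weak in its dependence on $n$. We obtain the correct order, on average over time, by following the product of the entries of $p_t$. For constant $\lambda$, set
$$q=1-\lambda,\qquad\beta=1-q^B,\qquad\rho=\eta/B,\qquad\tilde\rho=\eta\lambda q^{B-1}/\beta .$$
Since $B\lambda q^{B-1}\le\beta\le B\lambda$, we have $\rho q^{B-1}\le\tilde\rho\le\rho\le1/3$.

**Lemma 6.** *Let $\lambda_k\equiv\lambda\le1/(100B)$, and let $P$ be the product of an admissible sequence over one block. For every positive probability row vector $p$, the vector $p'=pP$ satisfies*
$$\sum_{j=1}^n\log\frac{p'(j)}{p(j)}\ \ge\ \beta\log\frac{\tilde\rho^{\,n}}{700\,\min_jp(j)} .$$

*Proof.* We have $P\ge q^BI+\lambda q^{B-1}\sum_tA_t$. Hence $p'(j)\ge(1-\beta)p(j)$ for all $j$, and
$$p'(j)\ge(1-\beta)p(j)+\beta\tilde\rho\,p(i)\tag{5}$$
whenever $i$ listens to $j$ during the block.

Choose distinct agents $v_0,\dots,v_l$ such that $v_0$ maximizes $p$, $v_l$ minimizes $p$, and each $v_{s-1}$ listens to $v_s$ during the block. Put $r_j=p(v_{s-1})/p(v_s)$ if $j=v_s$ with $s\ge1$, and $r_j=1$ for all other $j\in V$. Then $\prod_jr_j=p(v_0)/p(v_l)$.

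Call $j$ *slack* if $r_j\le21/20$, and let $u$ be the number of slack agents. If $j$ is not slack, then (5) and the concavity of the logarithm give
$$\log\frac{p'(j)}{p(j)}\ge\beta\log(\tilde\rho r_j).$$
If $j$ is slack, then $\log(\tilde\rho r_j)\le\log0.35<-1.049$, while $\log(1-\beta)\ge-1.011\beta$. Therefore
$$\log\frac{p'(j)}{p(j)}\ge\beta\big(\log(\tilde\rho r_j)+0.03\big).$$
Summing over $j$, we obtain
$$\sum_j\log\frac{p'(j)}{p(j)}\ge\beta\log\frac{\tilde\rho^{\,n}\,p(v_0)\,e^{0.03u}}{p(v_l)} .$$

Every non-slack agent lies on the path and has less than $20/21$ of the mass of its predecessor. Group it with the last slack agent before it, which exists because $v_0$ is slack. Each of the $u$ groups has mass at most $21p(v_0)$, so $p(v_0)\ge1/(21u)$. Hence $p(v_0)e^{0.03u}\ge0.03/21=1/700$. ∎

The last lemma estimates how often a discounted sum points the wrong way. Its exponent is known from adaptive detection and learning [12], [13], and its proof is the tilting method of Bahadur and Rao [14]. We give the proof because we need varying discounts and lattice distributions.

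**Lemma 7.** *Fix $j\in S$. Let $w_0=1$ and $w_{r+1}=(1-\nu_r)w_r$, where $\nu_r\le\lambda$ and $\inf_r\nu_r>0$. Let $Y=\sum_{r\ge0}w_r\ell^j_r$. There are constants $c,C,H>0$, depending only on the law of $\ell^j_1$, such that for all small $\lambda$,*
$$\mathbb EY^-\le C\sqrt\lambda\,e^{-J^j_\theta/\lambda}.$$
*If $\nu_r\equiv\lambda$, then also $\mathbb P(-H\le Y\le-2)\ge c\sqrt\lambda\,e^{-J^j_\theta/\lambda}$.*

*Proof.* Let $\psi(u)=\log\mathbb Ee^{-u\ell^j_1}=-uD_{1-u}$, where $D_\alpha=D_\alpha(P^j_{\theta^*}\|P^j_\theta)\ge0$. On $[0,1]$, both $\psi$ and $\psi(u)/u$ are smooth, $\psi''>0$, and $\psi(0)=\psi(1)=0$. For Lipschitz $f$,
$$\sum_rf(w_r)(w_r-w_{r+1})=\int_0^1f+O(\lambda).\tag{6}$$
Let $M=\mathbb Ee^{-Y}$. Since $w_r\ge(w_r-w_{r+1})/\lambda$,
$$\log M=-\sum_rw_rD_{1-w_r}\le-J^j_\theta/\lambda+O(1),$$
with equality up to $O(1)$ when $\nu_r\equiv\lambda$.

Under $d\tilde{\mathbb P}=M^{-1}e^{-Y}d\mathbb P$, the $\ell^j_r$ are independent, with means $-\psi'(w_r)$ and variances $\psi''(w_r)$. So $Y$ has variance $\sigma^2\asymp\sum_rw_r^2\ge1/(2\lambda)$. The third absolute central moments of its summands add up to at most $2L\sigma^2$. By the Berry–Esseen theorem, the distribution function of $Y$ is uniformly within $C/\sigma$ of the normal one with the same mean and variance. Every unit interval therefore has $\tilde{\mathbb P}$-probability at most $C\sqrt\lambda$, and
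$$\mathbb EY^-=M\,\tilde{\mathbb E}[Y^-e^{Y}]\le CM\sqrt\lambda\sum_{a\ge0}(a+1)e^{-a}.$$

If $\nu_r\equiv\lambda$, then $\sigma^2\asymp1/\lambda$, and (6) gives $\tilde{\mathbb E}Y=-\lambda^{-1}\int_0^1\psi'+O(1)=O(1)$. Choose the constant $H$ so large that, for small $\lambda$, the normal probability of $[-H,-2]$ exceeds three times the Berry–Esseen bound. Then $\tilde{\mathbb P}(-H\le Y\le-2)\ge c\sqrt\lambda$. On this event, $d\mathbb P/d\tilde{\mathbb P}\ge Me^{-H}$. ∎

In both halves of the proof of Theorem 1, $c$ and $C$ denote positive constants that depend only on $B$, $\eta$ and the original $m$ agents. We write $\kappa=\lambda^{3/2}e^{-J/\lambda}$, so that $\kappa=\rho^{\,n^*(\lambda)}$. We also use the stationary sequence $\bar Y_t=\sum_{r\ge0}q^r\ell_{t-r}$, which satisfies $\|\bar Y_t-Y_t\|_\infty\le Lq^t/\lambda$.

*Proof of Theorem 1(a).* Since $n\le n^*(\lambda)$, we have $n\lambda\le C$, and hence $\tilde\rho^{\,n}\ge c\rho^n$. Below, $\Gamma$ denotes constants that may depend on $n$ and $\lambda$, but not on $k$, $i$, the signals or the graphs.

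Fix $i$, a large $k$ and an admissible sequence, and use the notation of Lemma 4. Put $K=\lfloor k/B\rfloor-n$, and let $z_b=\min_jp_{(b+1)B}(j)$ for $0\le b<K$. By Lemma 5, all entries of $p_{KB}$ are at least $e^{-\Gamma}$. Apply Lemma 6 to the blocks $K-1,\dots,0$. The left sides telescope, and the entries of $p_0$ are at most one. Thus
$$\sum_{b<K}\log z_b\ge K\log(c\rho^n)-\Gamma.\tag{7}$$

Call a block *good* if $\bar Y^j_t\ge h/(2\lambda)$ for all $j\in S$ and all $t$ in the block. This depends only on the signals. By (3) and the ergodic theorem, the good blocks a.s. have density $g\ge1-Ce^{-c/\lambda}$.

At some time $t$ in block $b$, some agent $v$ listens to a member of $S$. At that time,
$$a_t\mathbf 1_S\ge\eta\,p_{t+1}(v)\ge\eta q^{B-1}z_b .$$
Replacing $Y$ by $\bar Y$ in (4) costs at most $\Gamma$, so
$$\varphi^i_k\ge c\sum_{b<K,\ b\text{ good}}z_b-\lambda\sum_{t<k}\sum_{j\in S}(\bar Y^j_t)^--\Gamma.\tag{8}$$

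Let $K'$ be the number of good blocks with $b<K$. Since $z_b\le1$, inequality (7) remains true when its sum is restricted to these blocks. The arithmetic–geometric mean inequality then gives
$$\frac1K\sum_{b<K,\ b\text{ good}}z_b\ge\frac{K'}K\exp\Big(\frac{K\log(c\rho^n)-\Gamma}{K'}\Big)\longrightarrow g\,(c\rho^n)^{1/g}.$$
The limit is at least a constant times $\rho^n$, because $(1/g-1)|\log(c\rho^n)|\le Ce^{-c/\lambda}/\lambda$ is bounded.

By Lemma 7, $\lambda\sum_{j\in S}\mathbb E(\bar Y^j_0)^-\le C\kappa$. Our bounds no longer involve the graphs, so (8) and the ergodic theorem yield
$$\liminf_{k\to\infty}\frac1k\,\inf_{\{T_t\}}\,\min_i\varphi^i_k\ge c\rho^n-C\kappa\qquad\text{a.s.}$$
The right side is positive if $n\le n^*(\lambda)-C_0$ and $C_0$ is large. This holds for each of the finitely many $\theta\ne\theta^*$. ∎

## IV. A CONVERSE RESULT FOR LARGE POPULATIONS

The adversary uses a directed ring to meet the connectivity requirement. It spends all remaining weight on broadcasting the most mistaken agent.

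Let $R$ be the cyclic shift, $(Rx)^i=x^{i-1}$, with indices modulo $n$. Given a deterministic sequence $\eta_k\in\{0,\eta\}$, set
$$A_k=\eta_kR+(1-\eta_k)\mathbf 1\mathbf 1_{\{j_k\}}^{\top},\qquad j_k\in\arg\min_j\varphi^j_k.\tag{9}$$
This rule is admissible if $\eta_k=\eta$ at least once in each block. All nonzero entries of $A_k$ are at least $\eta$. Although the rule is nonlinear, its dynamics can be solved.

**Lemma 8.** *Let $Z_0=0$ and $Z_{k+1}=\big((1-\lambda_k)I+\lambda_k\eta_kR\big)Z_k+\ell_{k+1}$. Under (9),*
$$\varphi^i_k=Z^i_k+\sum_{t<k}\lambda_t(1-\eta_t)\min_jZ^j_t.\tag{10}$$

*Proof.* If $\varphi_k=Z_k+s\mathbf 1$ for a scalar $s$, then $j_k$ also minimizes $Z^j_k$. Hence
$$\varphi_{k+1}=Z_{k+1}+\big(s+\lambda_k(1-\eta_k)Z^{j_k}_k\big)\mathbf 1,$$
and the claim follows by induction. ∎

*Proof of Theorem 1(b).* Choose $\theta$ and label the agents so that $J^1_\theta=J$ and $1\in S\subseteq\{1,\dots,m\}$. Use (9), with $\eta_k=\eta$ exactly when $B$ divides $k$. If $u(t,k)$ counts the multiples of $B$ in $[t,k)$, then
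$$Z_k=\sum_{t=1}^kq^{k-t}\Big(I+\frac{\lambda\eta}qR\Big)^{u(t,k)}\ell_t .$$
Expand the powers by the binomial theorem. The terms with $R^0$ add up to $Y_k$. Each value $u$ of $u(t,k)$ occurs for at most $B$ values of $t$, and for these $k-t\ge(u-1)B$. So the coefficients of $R^r$, summed over $t$, total at most
$$\frac B{q^B}\Big(\frac{\lambda\eta}q\Big)^r\sum_{u\ge r}\binom urq^{Bu}=\frac B{q^B\beta}\,\tilde\rho^{\,r}\le\frac{C\rho^r}\lambda .$$
In particular, $Z_k$ is bounded.

For $1\le r<n-m$, coordinates $1$ and $n$ of $R^r\ell_t$ vanish. Also $Y^n_k=0$. Since $m$ is fixed, $|Z^1_k-Y^1_k|$ and $|Z^n_k|$ are both at most $C\rho^n/\lambda$. Therefore
$$\min_jZ^j_k\le-(Y^1_k)^-+C\rho^n/\lambda .$$
Insert this in (10) and use $2/3\le1-\eta_t\le1$. The ergodic theorem and the lower bound in Lemma 7 give, for every $i$,
$$\limsup_{k\to\infty}\frac{\varphi^i_k}k\le C\rho^n-\tfrac23\lambda\,\mathbb E(\bar Y^1_0)^-\le C\rho^n-c\kappa\qquad\text{a.s.}$$
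The right side is negative if $n\ge n^*(\lambda)+C_0$ and $C_0$ is large. Finally, $\mu^i_k(\theta^*)\le e^{\varphi^i_k}$. ∎

## V. SOCIAL LEARNING WITH INCREASING SELF-CONFIDENCE

We now prove Theorem 2. Constants may depend on the model and on $n$, $B$, $\eta$ and $\{\lambda_k\}$, but not on the graphs.

*Proof of Theorem 2(a).* **Sufficiency.** Fix $\theta\ne\theta^*$, so that $|S|\ge n-d$. Let $N_0=0$ and $N_{k+1}=(1-\lambda_k)N_k+1$, and define
$$\xi_k=\sum_{t=1}^kT_{k-1:t}\mathbf 1_S,\qquad G_k=\max_{j\in S}\big(\tfrac h2N_k-Y^j_k\big)^+ .$$
Lemma 4, applied to the inputs $\ell_t-\frac h2\mathbf 1_S$, gives
$$\varphi^i_k\ge\tfrac h2\xi^i_k-G_k-\sum_{t<k}\lambda_tG_t.\tag{11}$$
The sequence $G_k$ does not depend on the graphs. We need two of its properties.

First, the weights in $Y_t$ decrease from $1$ with the lag. Summation by parts therefore gives
$$G_t\le Q_t:=\sum_{j\in S}\ \sup_{r\ge0}\ \sum_{s=0}^{r-1}\big(\tfrac h2-\ell^j_{t-s}\big).$$
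The sequence $Q_t$ is stationary. It is integrable, being a sum of maxima of random walks with bounded steps and negative drift. Its averages thus converge a.s. Since $\lambda_t\to0$, it follows that
$$\max_{t\le k}G_t+\sum_{t\le k}\lambda_tG_t=o(k)\qquad\text{a.s.}\tag{12}$$

Second, fix $\Lambda$. If $\sum_{t/2\le s<t}\lambda_s\le\Lambda$, then $N_t\ge4^{-\Lambda}t/2$. By (3) and the Borel–Cantelli lemma, a.s.
$$G_t=0\quad\text{for all large }t\text{ with }\sum_{t/2\le s<t}\lambda_s\le\Lambda.\tag{13}$$

*Case 1: $\Lambda=\sum_k\lambda_k<\infty$.* By (13), the two error terms in (11) are a.s. bounded. For $t\ge1$, apply Lemma 5 to the intervals $[rBt,(r+1)Bt)$, $1\le r\le d$, with $a=t\lambda_{nBt}\le\Lambda$. Together with $T_{Bt-1:t}\ge4^{-\Lambda}I$, this gives
$$T_{k-1:t}\mathbf 1_S\ge c\,(t\lambda_{nBt})^d\,\mathbf 1\qquad\text{for }k\ge nBt .$$
By monotonicity and the hypothesis, $\sum_t(t\lambda_{nBt})^d=\infty$. Thus $\xi^i_k\to\infty$ uniformly over admissible sequences, and so does $\varphi^i_k$.

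*Case 2: $\sum_k\lambda_k=\infty$.* The maximum of $\lambda_t$ over a block is at most its minimum over the previous block. We can therefore partition time into unions of blocks $[s_r,s_{r+1})$ in which the blockwise minima sum to a number in $[1,2)$, and the $\lambda_t$ sum to at most $3B$.

For large $k\in[s_r,s_{r+1})$, put $\tau=s_{r-d}$. This tends to infinity with $k$. For $1\le t\le\tau$, the product from $t$ to the first partition point at or after $t$ is at least $4^{-3B}I$. Lemma 5, applied to the next $d$ intervals, then gives $T_{k-1:t}\mathbf 1_S\ge c\mathbf 1$. Hence $\xi^i_k\ge c\tau$.

Moreover, $\sum_{\tau\le s<k}\lambda_s\le3Bn$. By (13), once $k$ is large, $G_t=0$ whenever $2\tau\le t\le k$. By (12), the error terms in (11) are then $o(\tau)$. Again $\varphi^i_k\to\infty$ uniformly.

**Necessity.** Suppose the series converges, so that $d\ge1$. Choose $\theta$ and label the agents so that $S=\{1,\dots,n-d\}$, and take $A_k\equiv R$. Agent $n$ needs at least $d$ steps along the ring to reach $S$. So $[T_{k-1:t}\mathbf 1_S]_n$ is at most the probability of $d$ or more successes in independent trials with success probabilities $\lambda_s$, $s\ge t$. Consequently,
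$$|\varphi^n_k|\le L\sum_{t\ge1}\Big(\sum_{s\ge t}\lambda_s\Big)^d\le Ld^d\sum_{t\ge1}(t\lambda_t)^d<\infty .$$
The second inequality is Copson's inequality [15, Thm. 331], and is an identity for $d=1$. Agent $n$ does not learn. ∎

*Proof of Theorem 2(b).* Let $\lambda_k\downarrow\lambda_\infty>0$, and put $\delta=\lambda_\infty/4\le1/8$. Give every agent Bernoulli signals with parameter $(1+\delta)/2$ under $\theta^*$ and $(1-\delta)/2$ under $\theta$. Then $\ell^i_k=\pm L$, with $L=\log\frac{1+\delta}{1-\delta}$ and mean $\delta L$.

Use (9) with $\eta_k\equiv\eta$. The matrices in Lemma 8 have row sums at most $1-\frac23\lambda_\infty$. Hence $Z_k$ is bounded and $\mathbb EZ^j_k\le3L/8$. For $k\ge1$, conditioning on all signals other than $X^1_k$ gives
$$\mathbb E|Z^1_k-Z^2_k|\ge\min_y\mathbb E|\ell^1_k-y|=(1-\delta)L\ge7L/8 .$$
It follows that $\mathbb E\min_jZ^j_k\le3L/8-7L/16=-L/16$.

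Changing one signal changes the sum in (10) by an amount bounded independently of $k$. By the bounded differences inequality and the Borel–Cantelli lemma, this sum is a.s. within $o(k)$ of its mean. Thus $\varphi^i_k\to-\infty$ for every $i$. ∎

## VI. SOCIAL LEARNING WITHOUT A CONNECTIVITY CONSTRAINT

*Proof of Theorem 3.* Write $\kappa_\theta(\lambda)=\lambda^{3/2}e^{-J_\theta/\lambda}$, which is increasing in $\lambda$. Since $Y^i\equiv0$, Lemma 4 gives
$$\varphi^i_k\ge-\sum_{t<k}\lambda_t\max_{j\in S}(Y^j_t)^-.\tag{14}$$
By Lemma 8, rule (9) with $\eta_k\equiv0$ attains equality. A sequence that satisfies Assumption 2(a) still does so when the $\lambda_k$ are increased. We may therefore increase the $\lambda_k$ in the convergent case, and decrease them in the divergent case.

**Convergent case.** Increase the weights so that $\lambda_k\ge\min\{\frac12,J_\theta/(2\log(k+2))\}$. This preserves (2), so $\lambda_k\to0$. In $Y^j_t$, the discounts at lags below $t/2$ are at most $\lambda_{\lfloor t/2\rfloor}$. Replace all further discounts by $\lambda_{\lfloor t/2\rfloor}$, and extend the sum to the infinite past. This changes it by at most $C(1-\lambda_t)^{t/2}/\lambda_t=O(t^{-2})$. By Lemma 7, for large $t$,
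$$\lambda_t\,\mathbb E(Y^j_t)^-\le C\kappa_\theta(\lambda_{\lfloor t/2\rfloor})+O(t^{-2}).$$
The full series in (14) has finite expectation, so it is a.s. finite.

**Divergent case.** For $r\ge1$, decrease the weights on $[2^r,2^{r+1})$ to
$$\nu_r=\min\{\lambda_{2^{r+1}},\,2J_\theta/r\}.$$
By Cauchy condensation, and since $2^r\kappa_\theta(2J_\theta/r)\to\infty$, we have $\sum_r2^r\kappa_\theta(\nu_r)=\infty$. The terms with $\nu_r<J_\theta/r$ have a finite sum. We keep only the large $r$ with $J_\theta/r\le\nu_r\le2J_\theta/r$.

Choose $j\in S$ with $J^j_\theta=J_\theta$. For each retained $r$, place $\lfloor2^r/(2r^3)\rfloor$ disjoint windows of length $2r^3$ in $[2^r,2^{r+1})$. In each window, let $\tilde Y_t$ follow the recursion of $Y^j_t$, restarted from zero at the beginning of the window. On the second half of the window, $\tilde Y_t$ is within $1/2$ of both $Y^j_t$ and the stationary sum with discount $\nu_r$. Indeed, both errors are at most $L\nu_r^{-1}e^{-J_\theta r^2}$.

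Let $E_t=\{-H-1\le\tilde Y_t\le-1\}$, with $H$ from Lemma 7. Let $W$ be $\nu_r$ times the number of events $E_t$ that occur in the second half of the window. Under rule (9), the window contributes at least $W/2$ to the sum in (14). By Lemma 7,
$$\mathbb EW\ge c\,r^3\kappa_\theta(\nu_r).$$

Given $E_t$, the event $E_{t+s}$ requires the discounted sum of the next $s$ log-likelihood ratios to be at most $H$. The weights in that sum total at least $\frac12\min\{s,1/\nu_r\}$. By (3),
$$\mathbb P(E_{t+s}\mid E_t)\le Ce^{-c\min\{s,r\}} .$$
These bounds have a uniformly bounded sum over $s\le r^3$. Hence $\mathbb EW^2\le C\,\mathbb EW$.

The variables $W$ of different windows are independent and nonnegative, and their means have an infinite sum. Their partial sums have variance at most $C$ times their mean. By Chebyshev's inequality and monotonicity, the partial sums tend to infinity a.s. Therefore $\varphi^i_k\to-\infty$. ∎

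## VII. A NUMERICAL EXAMPLE

We evaluate the results on a correctly specified version of the example in [7]. One agent has signals that are Bernoulli$(0.8)$ under $\theta^*$ and Bernoulli$(0.2)$ under the only alternative. The other agents are uninformed, $B=3$, and we take $\eta=1/3$. Quadrature gives $J\approx0.436$. For comparison, the Kullback–Leibler divergence is about $0.832$ and the Chernoff information is about $0.223$.

With constant weights, the critical population size is within a constant of
$$n^*(\lambda)\approx0.198/\lambda+0.683\log(1/\lambda).$$

With ten agents and nonincreasing $\lambda_k\asymp k^{-s}$, $s>0$, learning is robust exactly when $s\le10/9$. The condition of [7] requires $s<1/3$, so it is not necessary here, even against an adversary. In particular, all ten agents learn when $s=1$.

With no connectivity constraint and $\lambda_k=a/\log k$ for large $k$, the uninformed agents can be driven to certainty in the false hypothesis exactly when $a>J$.

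## VIII. CONCLUSIONS AND FUTURE WORK

When the graph can react to the beliefs, uniform connectivity does not guarantee social learning, and self-confidence becomes a protection. A small constant weight $\lambda$ protects a population of $n^*(\lambda)+O(1)$ agents and no more. Weights that vanish slowly enough protect populations of every size. Without connectivity, the series (2) decides whether uninformed agents can be persuaded of a falsehood.

Two questions remain. Lemma 6 uses the bound $\eta/B\le1/3$, and we do not know the critical size when links are forced to be heavier. Theorem 1 also keeps the informed group fixed, and the critical weight is unknown when that group grows with the population.
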